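# Passive System Identification under Adversarial Disturbances: Power and Limitations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear dynamical system can be learned at a $T^{-1/2}$ rate under adversarial disturbances if the learner injects random inputs. We determine what can be learned with no inputs, when every step carries both i.i.d. noise of amplitude $\sigma$ and an arbitrary disturbance of amplitude $W$. For every bounded noise law with independent coordinates, consistent identification is possible if $W<\sigma$ and impossible if $W>\sigma$. When $k<W/\sigma<k+1$, each entry of the system matrix can be narrowed to $k+1$ candidates and no fewer. For a broad class of noise laws, which need not be known exactly, the minimax error of these lists is of order $T^{-1/(2k+2)}$. For stable scalar systems, Gaussian noise is the only sub-Gaussian noise that admits no polynomial rate. Our estimator uses moments that are orthogonal to the disturbance at every order, and its analysis counts the complex zeros of a moment generating function.

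## 1 Introduction

Many dynamical systems can be watched but not probed. An analyst studying a power grid or an economy records a trajectory

$$x_{t+1}=Ax_t+w_t+\eta_t \tag{1}$$

and wishes to learn $A$. Part of the forcing, $\eta_t$, is fresh random noise. The remainder, $w_t$, collects trends, unobserved subsystems and deliberate attacks, and follows no statistical model. This is the semi-adversarial noise model of Simchowitz, Singh and Hazan (2020), with the control inputs removed.

When $w_t=0$, least squares attains a $T^{-1/2}$ rate (Simchowitz et al., 2018). An arbitrarily small disturbance makes it inconsistent: if $A=0$, the noise is centered and $w_t=(-1)^tW$, it converges to $-W^2/(W^2+\operatorname{Var}\eta)$. Each existing remedy needs an additional resource.

- **Random inputs.** Simchowitz, Boczar and Recht (2019) and Hazan, Kakade and Singh (2020) allow adversarial disturbances but inject an observed random signal.
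- **Intermittent attacks.** Kim and Lavaei (2024) and Kim, Fang and Lavaei (2025) require each step to be free of attack with positive probability. Kanakeri and Mitra (2025) require most trajectories to be uncorrupted.
- **A disturbance model.** Cumulant methods treat the interference as Gaussian (Giannakis and Mendel, 1989). Set-membership rates assume i.i.d. disturbances that reach a known bound (Li et al., 2024). Geiger et al. (2015) assume a generic hidden linear system no larger than the observed one.

These works leave open whether $A$ can be learned passively when an arbitrary disturbance acts at every step. We know of no earlier consistency guarantee for this problem at any $W>0$.

Our approach comes from treatment effect estimation. Mackey, Syrgkanis and Zadik (2018) introduced moments that are insensitive to a nuisance beyond first order. They showed that in partially linear regression such moments exist precisely when the treatment noise is non-Gaussian. Jin, Mackey and Syrgkanis (2025) extended the construction to arbitrary finite orders. We view $x_{t+1}$ as a treatment, $x_{t+2}$ as its outcome, and the disturbance as a confounder. This confounder cannot be estimated, so we need orthogonality of every order.

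As an illustration, take a scalar system with $\eta_t$ uniform on $\{-1,1\}$. Let $u_t=\eta_t+U_t$ be the error of any forecast of $x_{t+1}$. For every value of $U_t$,

$$\mathbb E[\sin(\pi u_t/2)\mid U_t]=0,\qquad \mathbb E[u_t\sin(\pi u_t/2)\mid U_t]=\cos(\pi U_t/2).$$

The first identity makes $\mathbb E[(x_{t+2}-Au_t)\sin(\pi u_t/2)]=0$ a valid moment condition under any oblivious disturbance. The second shows that the condition is informative while $|U_t|<1$. An adversary able to imitate the noise can make it vacuous. Our main technical result bounds the degeneracy that a given amplitude can cause, and it leads to the following picture.

| Noise | Disturbance | Candidates per entry | Error |
|---|---|---|---|
| simple, amplitude $\sigma$ | $0<W<\sigma$ | $1$ | $\Theta(T^{-1/2})$ |
| simple, amplitude $\sigma$ | $k<W/\sigma<k+1$ | $k+1$, and no fewer | $\Theta(T^{-1/(2k+2)})$ |
| any law of amplitude $\sigma$ | $k<W/\sigma<k+1$ | $k+1$, and no fewer | $T^{-\Omega(1)}$ |
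| Gaussian | any $W>0$ | any fixed number | $\Omega(1/\log T)$ |

Simple laws, defined in Section 3.1, include random signs, uniform laws and truncated Gaussians. The upper bounds allow an adaptive adversary with a one-step delay. The lower bounds use disturbances fixed in advance.

Several ingredients are classical. Zeros of a transform yield functions with mean zero under every shift (see Mattner, 1993), and Lane and Bates (1987) used zero sets for blind deconvolution. Imitating the noise is the symmetrization attack on arbitrarily varying channels (Csiszár and Narayan, 1988), where lists also arise (Hughes, 1997). Our rate lower bound adapts moment matching for mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

**Notational conventions.** We write $m_\nu(z)=\int e^{zx}\,d\nu(x)$ for $z\in\mathbb C$. A law has *amplitude* $\sigma>0$ if the convex hull of its support is $[-\sigma,\sigma]$. The norm $\|A\|_\infty$ is the largest $\ell_1$ norm of a row of $A$. Positive constants $c,C$ may change from line to line.

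## 2 Identification with Nuisance Disturbances and Orthogonality

**Definition 1 (Semi-adversarial System).** We observe $x_0,\dots,x_T\in\mathbb R^d$ satisfying (1), with $\|w_t\|_\infty\le W$. The coordinates of $\eta_t$ are independent, with laws $\nu_1,\dots,\nu_d$. There is a filtration $(\mathcal G_t)$ such that $x_0,\dots,x_t$ and $w_0,\dots,w_{t+1}$ are $\mathcal G_t$-measurable, and $\eta_t$ is independent of $\mathcal G_t$.

Thus $w_t$ may depend on $A$, on private randomness and on every state before $x_t$. Some delay is necessary, since an adversary who sees a bounded state $x_t$ can play $w_t=(A'-A)x_t$ for any nearby $A'$.

An estimator outputs a list $\mathcal L_{ji}$ for each entry of $A$, and its error is

$$\operatorname{err}=\max_{i,j}\ \min_{a\in\mathcal L_{ji}}|a-A_{ji}|.$$

Lists of length one are ordinary point estimates.

We use the $n=\lfloor T/2\rfloor$ rounds $t=0,2,\dots,2n-2$, a known bound $\Lambda\ge1+\|A\|_\infty$, and a cutoff $H$. For each entry $(j,i)$ we estimate $\theta_*=A_{ji}/\Lambda\in[-1,1]$ in two stages.

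1. *First stage.* Form any forecasts $b_t,b_t'$ from $x_0,\dots,x_t$, and compute
$$u_t=x_{t+1,i}-b_t,\qquad y_t=x_{t+2,j}/\Lambda-b_t'.$$
Discard the round unless $|u_t|,|y_t|\le H$. Let $M_{ji}$ count the discarded rounds, and let $\hat P$ put mass $1/n$ on each retained pair $(u_t,y_t)$.

2. *Second stage.* Find the values of $\theta$ at which a family of orthogonal moments nearly vanishes under $\hat P$, and summarize them by a short list.

*Main Question.* For which noise laws and amplitudes $W$ can the error tend to zero, with what list length, and at what rate?

### 2.1 Orthogonality of Every Order

For $\zeta\in\mathbb C$, an integer $\alpha\ge0$ and $s\in[0,1]$, define

$$\psi_{\zeta,\alpha,s}(u,y;\theta)=u^\alpha\exp\{\zeta u+s(y-\theta u)\}.$$

**Lemma 1 (Orthogonality).** *Let $\eta$ have a bounded law $\nu$, and suppose $m_\nu$ has a zero of order greater than $\alpha$ at $\zeta$. Then for all real $U,V,\theta,s$,*

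$$\mathbb E\,\psi_{\zeta,\alpha,s}(U+\eta,\,V+\theta\eta;\,\theta)=0.$$

Indeed, the expectation equals $e^{s(V-\theta U)}\,\partial_z^\alpha[e^{zU}m_\nu(z)]$ evaluated at $z=\zeta$. It vanishes identically in the nuisance $(U,V)$, so the moment is orthogonal to every order in the sense of Mackey et al. (2018).

When the noise law is unknown, so are its zeros. We search over the following candidates.

**Definition 2 (Configurations).** Fix $\rho,\tau,\sigma_0>0$ and an integer $\mu\ge1$. A *configuration* is a $\tau$-separated set $Z\subset\{|z|\le\rho\}$, with multiplicities $\mu_Z(\zeta)\in\{1,\dots,\mu\}$, such that

$$\operatorname{amp}(Z):=\frac{\pi}{2\rho}\sum_{\zeta\in Z}\mu_Z(\zeta)\log\frac{\rho}{|\zeta|}\ \ge\ \sigma_0.$$

The set of configurations is denoted $\mathcal Z$.

The total multiplicity of a configuration is at most $N=\mu(1+2\rho/\tau)^2$. By Jensen's formula, any law whose transform vanishes on $Z$ with these multiplicities needs amplitude at least $\operatorname{amp}(Z)$.

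For a measure $P$ on $[-H,H]^2$, define the score

$$\Psi_P(\theta)=\min_{Z\in\mathcal Z}\ \max_{\zeta\in Z,\ \alpha<\mu_Z(\zeta)}\ \max_{s\in[0,1]}\left|\int\psi_{\zeta,\alpha,s}(u,y;\theta)\,dP\right|.$$

Given a failure probability $\delta$, the second stage *accepts* $\theta\in[-1,1]$ if

$$\Psi_{\hat P}(\theta)\le\lambda:=2(1+3H)^\mu e^{(3\rho+8)H}\left(\sqrt{\frac{\log(8Nd^2/\delta)}{n}}+\frac{M_{ji}}{n}\right).\tag{2}$$

It then selects $k+1$ accepted values, each as far as possible from those already selected, and outputs them multiplied by $\Lambda$. If nothing is accepted, it outputs $\{0\}$.

## 3 Orthogonality and Rates of Identification

**Assumption 1.** For an integer $k\ge0$, the following hold.

1. **Bounded forcing.** Each $\nu_i$ is supported in $[-\sigma,\sigma]$, and $W+\sigma<H$.
2. **Non-Gaussianity.** For each $i$ there is $Z_i\in\mathcal Z$ such that $m_{\nu_i}$ vanishes at every $\zeta\in Z_i$ to order at least $\mu_{Z_i}(\zeta)$.
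3. **Limited imitation.** $H<(k+2)\sigma_0$.

The estimator knows neither the laws $\nu_i$ nor the configurations $Z_i$. Our main theorem is proved in Appendix A.

**Theorem 2 (Main Theorem).** *Under Assumption 1, let $q=(k+2)\mu-1$ and $M=\max_{i,j}M_{ji}$. For $T\ge2$ and $\delta\in(0,1/2)$, the lists have length at most $k+1$, and with probability at least $1-\delta$,*

$$\operatorname{err}\le C\Lambda\left(\sqrt{\frac{\log(d/\delta)}{T}}+\frac MT\right)^{1/q}.$$

*A discretized second stage attains the same bound in $d^2T^{C}$ operations. The constant $C$ depends only on $(H,k,\sigma_0,\rho,\tau,\mu)$.*

The usual analysis of moment estimators assumes an invertible Jacobian. Here the adversary can make the Jacobian vanish. The following deterministic lemma, proved in Appendix B, replaces that assumption.

**Lemma 3 (Higher-order Non-degeneracy).** *Suppose $H<(k+2)\sigma_0$. There is $c>0$, depending only on $(H,k,\sigma_0,\rho,\tau,\mu)$, with the following property. For every positive measure $P$ on $[-H,H]^2$ with mass in $[1/2,1]$, and all $\theta_1,\dots,\theta_{k+2}\in[-1,1]$ at pairwise distance at least $\Delta$,*

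$$\max_l\Psi_P(\theta_l)\ge c\Delta^q.$$

The reason is that each value with a small score forces its own configuration of zeros on the transform of the first marginal of $P$. A measure on $[-H,H]$ has room for only $k+1$ configurations.

### 3.1 Sufficient Conditions for the First Stage and the Noise

The first stage need not be consistent. It only has to keep most residuals below $H$. Recursive least squares with a dead zone (see Goodwin and Sin, 1984) does so, as we show in Appendix C.

**Lemma 4.** *Let $R=\max_{t\le T}\|x_t\|_\infty$. Under Assumption 1.1 there are polynomial-time forecasts, which do not use $R$, such that on every trajectory*

$$M\le\frac{2+2H^2d\log(1+T\Lambda^2R^2)}{H^2-(W+\sigma)^2}.$$

For the noise we use a theorem of Titchmarsh (1926): if $f\in L^1$ has a support whose convex hull has finite length $D$, then $\int e^{zx}f(x)\,dx$ has $(1+o(1))Dr/\pi$ zeros in $|z|\le r$, counted with multiplicity. Consequently, for any law $\nu$ of amplitude $\sigma$, the function $m_\nu$ has $(1+o(1))2\sigma r/\pi$ zeros in that disc. To see this, convolve $\nu$ with a uniform law and subtract the zeros of the latter.

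**Definition 3 (Simple Laws).** A law of amplitude $\sigma$ is *simple* if $m_\nu$ has $(1+o(1))2\sigma r/\pi$ *distinct* zeros in $|z|\le r$.

Random signs and uniform laws are simple, since their transforms are $\cosh(\sigma z)$ and $\sinh(\sigma z)/(\sigma z)$. For a nonparametric example, let $\mathcal D_B$ contain all densities $f\in C^2[-\sigma,\sigma]$ with $|f|,|f'|,|f''|\le B$ and $f(\pm\sigma)\ge1/B$. The next lemma is proved in Appendix D.

**Lemma 5.** *Fix $0<\sigma_0<\sigma$.*

1. *Every law of amplitude $\sigma$ satisfies Assumption 1.2 for some $(\rho,\tau,\mu)$. For a simple law one can take $\mu=1$.*
2. *Every law in $\mathcal D_B$ is simple, and one choice of $(\rho,\tau)$ with $\mu=1$ serves the whole class.*

## 4 Sharp Thresholds and Rates

### 4.1 Limitations: the Gaussian and Imitation Barriers

Both lower bounds hold when the noise law is known, $x_0=0$, and the disturbance sequence is deterministic. The first, proved in Appendix E, rules out polynomial rates under Gaussian noise for every $W>0$.

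**Theorem 6.** *Let $d=1$ and $\eta_t\sim N(0,1)$. For every estimator with lists of length $L$, there are $A\in[0,1/2]$ and a sequence $|w_t|\le W$ such that, with probability at least $1/2$,*

$$\operatorname{err}\ge\frac1{8L}\min\left\{\frac12,\ \frac{W^2}{16\log(8T)}\right\}.$$

Under bounded noise, the adversary can superimpose $k$ counterfeit systems on the true one. Appendix F shows that this limits both the list length and the rate.

**Theorem 7.** *Let every noise coordinate have the same law on $[-\sigma,\sigma]$, and let $W>k\sigma$ for an integer $k\ge0$. Consider diagonal matrices $A$ with $\|A\|_\infty\le1/4$.*

1. *If $k\ge1$, then for every $T$, every estimator with lists of length $k$ has $\operatorname{err}\ge c$ with probability at least $1/(k+1)$ on some instance.*
2. *For every $L$ and $T\ge\log_2(2d)$, every estimator with lists of length $L$ has*
$$\operatorname{err}\ge c_L\left(\frac{\log(2d)}{T}\right)^{1/(2k+2)}$$
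*with probability at least $1/4$ on some instance.*

*The constants depend only on $(k,W,\sigma)$ and, in the second part, on $L$.*

### 4.2 Power: Matching Rates under Non-Gaussian Noise

Combining the results of Section 3 gives our upper bound. The proof is in Appendix G.

**Theorem 8.** *Let $k=\lfloor W/\sigma\rfloor$. Suppose every $\nu_i$ lies in a known class $\mathcal N$, which is either $\mathcal D_B$ or a single law of amplitude $\sigma$. There is a polynomial-time estimator with lists of length $k+1$ such that, for $T\ge2$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*

$$\operatorname{err}\le C\Lambda\left(\sqrt{\frac{\log(d/\delta)}{T}}+\frac{d\log(2+T\Lambda R)}{T}\right)^{1/q}.$$

*Here $C$, $q$ and the exponent of the running time depend only on $(\mathcal N,W)$. If $\mathcal N$ is $\mathcal D_B$ or a simple law, then $q=k+1$.*

The state bound $R$ enters only through a logarithm. The theorem therefore covers all matrices of spectral radius at most one, for which $R$ grows at most polynomially in $T$.

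To compare the two bounds, take simple noise, $W/\sigma\notin\mathbb Z$, $x_0=0$, $\|A\|_\infty\le1/2$ and $T\ge d^2\log^2T$. For every fixed list length $L\ge\lfloor W/\sigma\rfloor+1$, Theorems 7 and 8 show that the minimax error at confidence $4/5$ is

$$\Theta\!\left(\left(\frac{\log(2d)}{T}\right)^{\frac1{2\lfloor W/\sigma\rfloor+2}}\right).$$

A polynomial rate does not require bounded noise. The next result, proved in Appendix H, is a converse to Theorem 6.

**Proposition 9.** *Let $d=1$, $x_0=0$ and $|A|\le\bar a<1$. Let $\nu$ be a known sub-Gaussian law that is neither Gaussian nor a point mass. For every $W$ there are $L$ and $C$, depending only on $(\nu,W,\bar a)$, and an estimator with lists of length $L$ such that $\operatorname{err}\le CT^{-1/(2L)}$ with probability at least $0.9$.*

### 4.3 Application to Systems with Hidden Components

Suppose the observed coordinates interact with an unobserved subsystem:

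$$x_{t+1}=Ax_t+F_t(h_t)+\eta_t,\qquad h_{t+1}=G_t(h_t,x_t,\xi_t).$$

Here $(x_0,h_0,(\xi_t)_t)$ is independent of the i.i.d. sequence $(\eta_t)_t$. The hidden state may have any dimension, and the unknown maps $F_t,G_t$ may be nonlinear and time-varying.

**Corollary 10.** *If $\|F_t(h)\|_\infty\le W$ for all $t,h$ and the noise is as in Theorem 8, then the conclusion of Theorem 8 holds. In particular, for simple noise and $W<\sigma$, a fixed $A$ of spectral radius at most one has a $\sqrt T$-consistent point estimator.*

This follows by taking $w_t=F_t(h_t)$ and letting $\mathcal G_t$ be generated by $x_0,h_0,(\xi_s)_s$ and $\eta_0,\dots,\eta_{t-1}$. Compared with the identifiability theorem of Geiger et al. (2015), the corollary adds an amplitude bound. In return it drops linearity, stationarity, genericity and the limit on the hidden dimension, and it provides a finite-sample rate.

## 5 Conclusion

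Non-Gaussian process noise can take the place of the random inputs normally used to identify a system under adversarial disturbances. The noise is never observed, but the zeros of its transform supply moments that the disturbance cannot bias. The number $k$ of copies of the noise that the adversary can afford fixes the list length at $k+1$ and, for simple laws, the rate at $T^{-1/(2k+2)}$.

Our bounds do not meet when $W/\sigma$ is an integer, and we have not determined the sharp exponent for non-simple laws. The constant in Lemma 3 comes from compactness. The estimator does not use it, but confidence sets of explicit width would require an effective bound.

## A Proof of Theorem 2

### A.1 The true value is accepted

Fix $(j,i)$. Since

$$x_{t+2}=A^2x_t+A(w_t+\eta_t)+w_{t+1}+\eta_{t+1},\tag{3}$$

we can write $u_t=U_t+\eta_{t,i}$ and $y_t=V_t+\theta_*\eta_{t,i}$. Here $U_t$ and $V_t$ are measurable with respect to the $\sigma$-field $\mathcal H_t$ generated by $\mathcal G_t$, the other coordinates of $\eta_t$, and $\eta_{t+1}$. By Definition 1, $\eta_{t,i}$ is independent of $\mathcal H_t$.

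Let $I_t=\mathbf 1\{|U_t|\le2H,\ |V_t|\le2H\}$ and $D_t=y_t-\theta_*u_t=V_t-\theta_*U_t$. Both are $\mathcal H_t$-measurable. Every retained round has $I_t=1$, and $I_t=1$ implies $|u_t|\le3H$ and $|D_t|\le4H$.

For $\zeta\in Z_i$, $\alpha<\mu_{Z_i}(\zeta)$ and an integer $r\ge0$, put

$$X_{t,r}=I_t\,u_t^\alpha e^{\zeta u_t}D_t^r.$$

Lemma 1 with $s=0$ gives $\mathbb E[X_{t,r}\mid\mathcal H_t]=0$, and hence $\mathbb E[X_{t,r}\mid\mathcal G_t]=0$. Moreover, $X_{t,r}$ is $\mathcal G_{t+2}$-measurable and $|X_{t,r}|\le K(4H)^r$, where $K=(1+3H)^\mu e^{3H\rho}$. Over even $t$, these are bounded martingale differences.

Let $\ell=\log(8Nd^2/\delta)\ge1$. Azuma's inequality, applied to real and imaginary parts, gives

$$\Big|\frac1n\sum_tX_{t,r}\Big|\le2K(4H)^r\sqrt{\frac{\ell+r}{n}}$$

except with probability $4e^{-\ell-r}$. The sum of these probabilities over $r,\zeta,\alpha,i,j$ is less than $\delta$.

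On the complementary event, expand $e^{sD_t}$ in a power series and use $\sqrt{\ell+r}\le2^r\sqrt\ell$ to obtain

$$\sup_{s\in[0,1]}\Big|\frac1n\sum_tI_t\,\psi_{\zeta,\alpha,s}(u_t,y_t;\theta_*)\Big|\le2Ke^{8H}\sqrt{\ell/n}.$$

Restricting the sum to retained rounds deletes at most $M_{ji}$ terms, each of modulus at most $Ke^{4H}$. Thus $\theta_*$ satisfies (2), simultaneously for all entries.

### A.2 The list is close to the true value

If $M_{ji}>n/2$, the claimed bound is trivial, since the error is at most $2\Lambda$. Otherwise $\hat P$ has mass at least $1/2$.

Let $\Delta$ be the distance from $\theta_*$ to the $k+1$ selected values. The value $\theta_*$ was available at every selection, so each selected value is at distance at least $\Delta$ from its predecessors. Together with $\theta_*$, we have $k+2$ accepted values at pairwise distance at least $\Delta$. Lemma 3 gives $c\Delta^q\le\lambda$. Multiplying $\Delta$ by $\Lambda$ proves the error bound.

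### A.3 Discretization

The moments are $C$-Lipschitz in $(\zeta,s,\theta)$. Restrict $\theta$, $s$ and $Z$ to data-independent nets of mesh $1/T$, and raise the threshold by $C/T$. A configuration has at most $N$ points, so these nets have size at most $T^C$. A net point within $1/T$ of $\theta_*$ is accepted, and every accepted point has $\Psi_{\hat P}\le\lambda+2C/T$. The argument of Section A.2 then applies with different constants. ∎

## B Proof of Lemma 3

Suppose the lemma fails. Then there are measures $P_p$, numbers $\Delta_p\in(0,2]$ and $\Delta_p$-separated values $\theta_1^p,\dots,\theta_{k+2}^p$ such that

$$\varepsilon_p:=\max_l\Psi_{P_p}(\theta_l^p)=o(\Delta_p^q)\qquad\text{as }p\to\infty.$$

Let $Z_l^p$ attain the minimum in $\Psi_{P_p}(\theta_l^p)$, and set $F_p(z,s)=\int e^{zu+sy}\,dP_p$. By the definition of the score,

$$|\partial_z^\alpha F_p(\zeta-\theta_l^ps,\,s)|\le\varepsilon_p\qquad\text{for }\zeta\in Z_l^p,\ \ \alpha<\mu_{Z_l^p}(\zeta),\ \ s\in[0,1].\tag{4}$$

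Pass to a subsequence along which $P_p$ converges weakly to some $P$, and each $Z_l^p$ has a fixed number of points, fixed multiplicities and convergent points. The limit $Z_l$ remains $\tau$-separated. Let $f(z)=\int e^{zu}\,dP$. Then $f(0)\ge1/2$, and $F_p(\cdot,0)\to f$ locally uniformly.

### B.1 Multiplicities add

Fix $z_0\in\mathbb C$, and let $\mu_l$ be its multiplicity in $Z_l$, with $\mu_l=0$ if it is absent. We claim that

$$f^{(r)}(z_0)=0\qquad\text{for every }0\le r<\textstyle\sum_l\mu_l.\tag{5}$$

Fix such an $r$, and note that $r\le q$. Choose integers $0\le r_l\le\mu_l$ with sum $r+1$, and keep only the indices with $r_l\ge1$. For each of them, let $\zeta_l^p\in Z_l^p$ be the point converging to $z_0$.

Fix $\kappa\in(0,1)$ and put $h_p=\kappa\Delta_p/(k+2)^2\le1$. For $l\ne l'$, the real numbers $s$ with

$$|\zeta_l^p-\zeta_{l'}^p-(\theta_l^p-\theta_{l'}^p)s|<h_p$$

form an interval of length at most $2\kappa/(k+2)^2$. There are fewer than $(k+2)^2/2$ pairs, so some $s_p\in[0,\kappa]$ avoids all these intervals. The nodes $z_l^p=\zeta_l^p-\theta_l^ps_p$ are then $h_p$-separated and lie within $\kappa+o(1)$ of $z_0$.

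Consider the divided difference

$$J_p=\frac1{2\pi\mathrm i}\oint_{|z-z_0|=3}\frac{F_p(z,s_p)}{\prod_l(z-z_l^p)^{r_l}}\,dz.$$

The residue at $z_l^p$ is

$$\frac1{(r_l-1)!}\,\partial_z^{r_l-1}\Big[F_p(z,s_p)\prod_{l'\ne l}(z-z_{l'}^p)^{-r_{l'}}\Big]_{z=z_l^p}.$$

Expand it by Leibniz's rule. Each derivative of $F_p$ that appears has order below $r_l$, and so is at most $\varepsilon_p$ by (4). Each accompanying factor is a bounded multiple of a product of at most $(r+1-r_l)+(r_l-1)=r$ reciprocals of node differences. Hence, for fixed $\kappa$,

$$|J_p|\le C\varepsilon_ph_p^{-r}\le C\varepsilon_ph_p^{-q}\to0.$$

On the contour, however, $F_p(z,s_p)=f(z)+O(\kappa)+o(1)$ and $\prod_l(z-z_l^p)^{-r_l}=(z-z_0)^{-r-1}+O(\kappa)+o(1)$, with constants independent of $\kappa$ and $p$. Cauchy's formula gives

$$J_p=f^{(r)}(z_0)/r!+O(\kappa)+o(1).$$

Letting $p\to\infty$ and then $\kappa\to0$ proves (5).

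### B.2 Counting zeros

By (5), $f$ vanishes on $Z_1,\dots,Z_{k+2}$ with their multiplicities added. Since $f(0)>0$, no $Z_l$ contains the origin, and so $\operatorname{amp}(Z_l)\ge\sigma_0$ by continuity. Also $|f(z)|\le f(0)e^{H|\operatorname{Re}z|}$. Jensen's formula now yields

$$(k+2)\sigma_0\le\sum_l\operatorname{amp}(Z_l)\le\frac{\pi}{2\rho}\cdot\frac1{2\pi}\int_0^{2\pi}\log\frac{|f(\rho e^{\mathrm i\phi})|}{f(0)}\,d\phi\le\frac H4\int_0^{2\pi}|\cos\phi|\,d\phi=H.$$

This contradicts $H<(k+2)\sigma_0$. ∎

## C Proof of Lemma 4

Put $H_0=W+\sigma$. By (1) and (3), each target $Y_t=x_{t+1,i}$ or $Y_t=x_{t+2,j}/\Lambda$ has the form

$$Y_t=\langle a,x_t\rangle+e_t,\qquad\|a\|_2\le\Lambda,\quad|e_t|\le H_0.$$

For each target, start from $\hat a=0$ and $\Gamma=\Lambda^{-2}I$. At round $t$, forecast $\langle\hat a,x_t\rangle$ and let $r=Y_t-\langle\hat a,x_t\rangle$. If $|r|>H$, update

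$$\Gamma'=\Gamma+x_tx_t^\top,\qquad\hat a'=\hat a+r\,\Gamma'^{-1}x_t.$$

Otherwise make no change. Rounds are two steps apart, so each forecast uses only $x_0,\dots,x_t$.

At an update, let $v=x_t^\top\Gamma'^{-1}x_t$. Then $1-v=\det\Gamma/\det\Gamma'\in(0,1]$, so $v\le\log(\det\Gamma'/\det\Gamma)$. Using $\langle\hat a-a,x_t\rangle=e_t-r$ and expanding the square,

$$\|\hat a'-a\|_{\Gamma'}^2=\|\hat a-a\|_\Gamma^2+e_t^2-r^2(1-v)\le\|\hat a-a\|_\Gamma^2-(H^2-H_0^2)+H^2\log\frac{\det\Gamma'}{\det\Gamma}.$$

This potential starts at most at $1$ and stays nonnegative. By the arithmetic–geometric mean inequality for the eigenvalues of $\Gamma$, the logarithms sum to at most $d\log(1+T\Lambda^2R^2)$. The number of updates is therefore at most half the stated bound. A round is discarded only if one of its two targets triggers an update. ∎

## D Proof of Lemma 5

If $Z$ has $n_Z(r)$ points in $|z|\le r$, counted with its multiplicities, then

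$$\operatorname{amp}(Z)=\frac\pi{2\rho}\int_0^\rho\frac{n_Z(r)}r\,dr.\tag{6}$$

For the first part, let $Z$ contain all zeros of $m_\nu$ in $|z|\le\rho$. Titchmarsh's theorem and (6) give $\operatorname{amp}(Z)\to\sigma$ as $\rho\to\infty$. Fix $\rho$ with $\operatorname{amp}(Z)\ge\sigma_0$, take $\tau$ no larger than any gap in $Z$, and let $\mu$ be the largest multiplicity. For a simple law, the same argument applies with each distinct zero counted once.

For the second part, let $\nu$ have density $f\in\mathcal D_B$. Two integrations by parts give

$$z\,m_\nu(z)=2\sqrt{f(\sigma)f(-\sigma)}\,\sinh\big(\sigma(z-c_f)\big)+O(1/|z|),\qquad c_f=\frac1{2\sigma}\log\frac{f(-\sigma)}{f(\sigma)},$$

uniformly over $\mathcal D_B$ and over any fixed vertical strip. Also $|c_f|\le(\log B)/\sigma$.

On the circles of radius $1/\sigma$ about $c_f+\mathrm i\pi j/\sigma$, $j\in\mathbb Z$, the main term has modulus at least $c/B$. By Rouché's theorem, each circle with $|j|\ge j_0(B,\sigma)$ encloses exactly one zero of $m_\nu$. These zeros are $(\pi-2)/\sigma$-separated, and at least $2\sigma r/\pi-C$ of them lie in $|z|\le r$. Hence $\nu$ is simple. By (6), those in $|z|\le\rho$ have $\operatorname{amp}\ge\sigma-C(\log\rho)/\rho$ for $\rho\ge2$, uniformly over the class. ∎

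## E Proof of Theorem 6

Let $\Delta=\min\{1/2,\ W^2/(16\log(8T))\}$, and let $S$ be the $T\times T$ lower shift matrix. For $a\in[0,\Delta]$,

$$\Sigma_a=(1-\Delta)^{-2}(I-aS)(I-aS)^\top\succeq I.$$

Take $A=a$ and draw $w\sim N(0,\Sigma_a-I)$ independently of the noise. The trajectory $(x_1,\dots,x_T)=(I-aS)^{-1}(w+\eta)$ has law $N(0,(1-\Delta)^{-2}I)$, which does not depend on $a$.

Consider the $4L$ values $a=h\Delta/(4L)$, $h=1,\dots,4L$. A list of length $L$ is at distance less than $\Delta/(8L)$ from at most $L$ of them. For one of these values, therefore, $\operatorname{err}\ge\Delta/(8L)$ with probability at least $3/4$.

Each $w_t$ has variance at most $(1+\Delta^2)/(1-\Delta)^2-1\le8\Delta$, so

$$\Pr\big(\max_t|w_t|>W\big)\le2Te^{-W^2/(16\Delta)}\le1/4.$$

Thus, with probability at least $1/2$, the sequence $w$ is admissible and the estimator fails. Conditioning on $w$ yields an admissible deterministic sequence with failure probability at least $1/2$. ∎

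## F Proof of Theorem 7

### F.1 One trajectory with $k+1$ explanations

We begin with $d=1$. Let $\beta=(W-k\sigma)/8$, and fix $\Delta_0\in(0,1/4]$ with $k\sigma\Delta_0\le\beta$. Let $g$ be the density proportional to $(1-v^2)_+^{2k+2}$.

For $\Delta\le\Delta_0$ and $a=(a_0,\dots,a_k)\in[-\Delta,\Delta]^{k+1}$, let $Q_a$ be the law of the *block* $E=(E_0,\dots,E_{T+k})$ given by

$$E_r=\sum_{l=0}^ka_l^r\,\eta^{(l)}+\beta2^{-r}\xi_r.\tag{7}$$

Here the $\eta^{(l)}$ have the noise law, the $\xi_r$ have density $g$, all are independent, and $0^0=1$.

Draw independent blocks $E^{(0)},E^{(1)},\dots$ and set $x_t=\sum_{s<t}E^{(s)}_{t-1-s}$. Then $x_t=\sum_lx_t^{(l)}+v_t$, where $v_t$ collects the $\xi$ terms and

$$x_{t+1}^{(l)}=a_lx_t^{(l)}+\eta_t^{(l)},\qquad|x_t^{(l)}|\le2\sigma,\qquad|v_t|\le2\beta.$$

For each $l$, the trajectory satisfies (1) with $A=a_l$, noise $\eta_t^{(l)}$, and disturbance

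$$w_t=\sum_{l'\ne l}\Big(\eta_t^{(l')}+(a_{l'}-a_l)x_t^{(l')}\Big)+v_{t+1}-a_lv_t.$$

We have $|w_t|\le k\sigma+4k\sigma\Delta+4\beta\le W$. The whole sequence $w$ is independent of $\eta^{(l)}$. By conditioning on $w$, any lower bound on the failure probability transfers to some deterministic disturbance.

For the first part, take the $a_l$ equally spaced in $[-\Delta_0,\Delta_0]$. The same trajectory law arises from all $k+1$ values, and a list of length $k$ misses one of them by at least $\Delta_0/k$. Some value is therefore missed with probability at least $1/(k+1)$. For $d>1$, use this construction in the first coordinate.

### F.2 Matching symmetric polynomials

Write $d_{\mathrm H}$ for the $L^2$ distance between square roots of densities. We claim that if $a,a'\in[-\Delta,\Delta]^{k+1}$ have the same elementary symmetric polynomials of degrees $1,\dots,k$, then

$$d_{\mathrm H}(Q_a,Q_{a'})\le C\Delta^{k+1}.\tag{8}$$

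First, let $\tilde Q_a$ be obtained by deleting the sum over $l$ in (7) for all $r>k$. Since $\sqrt g$ is Lipschitz and compactly supported, shifting $g$ by $h$ moves it by at most $C|h|$ in $d_{\mathrm H}$. Condition on the $\eta^{(l)}$. Subadditivity over products and joint convexity of $d_{\mathrm H}^2$ give

$$d_{\mathrm H}^2(Q_a,\tilde Q_a)\le C\sum_{r>k}(2\Delta)^{2r}\le C\Delta^{2k+2}.$$

Under $\tilde Q_a$, the coordinates $r>k$ are independent of the others and their law does not involve $a$. The first $k+1$ coordinates have density

$$p_a(e)=\mathbb E\prod_{r=0}^k\frac{2^r}\beta\,g\Big(\frac{2^r}\beta\Big(e_r-\sum_la_l^r\eta^{(l)}\Big)\Big).$$

This density is bounded, supported in a fixed bounded set, and symmetric in $a$.

The function $g$ is $C^{k+1}$, and $|g^{(j)}|\le Cg^{1-j/(2k+2)}$ for $j\le k+1$. Hence any $a$-derivative of order $j\le k+1$ of the product is at most $C$ times the product raised to the power $1-j/(2k+2)$. Jensen's inequality gives

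$$|\partial_a^\gamma p_a|\le Cp_a^{1-|\gamma|/(2k+2)}\qquad\text{for multi-indices }|\gamma|\le k+1.$$

By the chain rule, for $\epsilon\in(0,1]$ and $|\gamma|\le k+1$,

$$|\partial_a^\gamma\sqrt{p_a+\epsilon}|\le C(p_a+\epsilon)^{1/2-|\gamma|/(2k+2)}\le C.$$

The degree-$k$ Taylor polynomial of $a\mapsto\sqrt{p_a(e)+\epsilon}$ at the origin is symmetric. It is therefore a polynomial in the elementary symmetric polynomials of degree at most $k$, and takes the same value at $a$ and $a'$. Bounding the two remainders and letting $\epsilon\to0$ gives $|\sqrt{p_a}-\sqrt{p_{a'}}|\le C\Delta^{k+1}$ everywhere. Integrating over the bounded support and applying the triangle inequality proves (8).

### F.3 The testing argument

For $h=1,\dots,4L$, set $\phi_h=\pi h/(4L+1)$ and

$$a_l(h)=\Delta\cos\frac{\phi_h+2\pi l}{k+1},\qquad l=0,\dots,k.$$

These are the roots of $\mathsf T_{k+1}(x/\Delta)-\cos\phi_h$, where $\mathsf T_{k+1}$ is the Chebyshev polynomial. Only the constant coefficient depends on $h$, so (8) applies to every pair. The $4L$ values $a_0(h)$ are $c_L'\Delta$-separated for some $c_L'>0$.

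Let $b=\lfloor\log_2(2d)\rfloor$ and $T_0=\lceil T/b\rceil\le2T/b$. Take $\Delta=c_L''(b/T)^{1/(2k+2)}\le\Delta_0$. Define the *overlap* of a family of laws as the integral of the minimum of their densities. Total variation is at most $d_{\mathrm H}$, so for small enough $c_L''$ the laws $Q_{a(h)}^{\otimes T_0}$ have overlap at least

$$1-4LC\sqrt{T_0}\,\Delta^{k+1}\ge1/2.$$

Overlap is supermultiplicative under products. Thus the laws of $bT_0\ge T$ blocks have overlap at least $2^{-b}\ge1/(2d)$. Each of these laws is therefore a mixture that gives weight $1/(2d)$ to one common component.

Now run $d$ independent copies of the construction, with independent uniform indices $h_i$, and let $A_{ii}=a_0(h_i)$. With probability at least $1-e^{-1/2}>1/3$, some coordinate draws its blocks from the common component. Given the component choices and all the blocks, the index of the first such coordinate is still uniform. Its list is at distance less than $c_L'\Delta/2$ from at most $L$ of the $4L$ possible values. Hence $\operatorname{err}\ge c_L'\Delta/2$ with probability at least $\frac13\cdot\frac34=\frac14$. Conditioning on the indices and the disturbances completes the proof. ∎

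## G Proof of Theorem 8

Since $k=\lfloor W/\sigma\rfloor$, we have $W+\sigma<(k+2)\sigma$. Choose $H$ and $\sigma_0<\sigma$ with

$$W+\sigma<H<(k+2)\sigma_0.$$

Lemma 5 supplies $(\rho,\tau,\mu)$ for which Assumption 1 holds throughout $\mathcal N$. Apply Theorem 2 with the forecasts of Lemma 4. For $\mathcal D_B$ or a simple law we have $\mu=1$, and so $q=k+1$. ∎

## H Proof of Proposition 9

The function $m_\nu$ is entire of order at most two. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two, and $\nu$ would be Gaussian or a point mass. So we may fix a zero $\zeta$. Summing over the $n$ even rounds, define

$$p_r(a)=\frac1n\sum_t(x_{t+2}-ax_{t+1})^re^{\zeta x_{t+1}}.$$

The coefficient of $a^r$ is $(-1)^r\int x^re^{\zeta x}\,d\hat Q$, where $\hat Q$ is the empirical law of the $x_{t+1}$.

The triangle inequality for the sub-Gaussian norm gives $\sup_t\mathbb Ee^{c_0x_t^2}\le2$ for some $c_0=c_0(\nu,W,\bar a)>0$. By Markov's inequality, with probability at least $0.95$ the law $\hat Q$ lies in

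$$\mathcal K=\Big\{\text{probability laws }Q:\int e^{c_0x^2}\,dQ\le40\Big\}.$$

The set $\mathcal K$ is weakly compact, and each map $Q\mapsto m_Q^{(r)}(\zeta)=\int x^re^{\zeta x}\,dQ$ is continuous on it by uniform integrability. For each $Q\in\mathcal K$, some such derivative is nonzero, because $m_Q$ is entire and $m_Q(0)=1$. Compactness gives $L\ge1$ and $c>0$ with $\max_{r\le L}|m_Q^{(r)}(\zeta)|\ge c$ throughout $\mathcal K$.

At $a=A$, the summands of $p_r$ equal $(w_{t+1}+\eta_{t+1})^re^{\zeta x_{t+1}}$. They have bounded second moments and, since $m_\nu(\zeta)=0$, conditional mean zero given $\mathcal G_t$. Chebyshev's inequality gives $\max_{r\le L}|p_r(A)|\le CT^{-1/2}$ with probability at least $0.95$.

The estimator selects $r\le L$ maximizing $|m_{\hat Q}^{(r)}(\zeta)|$ and outputs the real parts of the roots of $p_r$, or $\{0\}$ if $p_r$ is constant. On the intersection of the two events, and for $T$ above a constant, we have $r\ge1$, because $|m_{\hat Q}(\zeta)|=|p_0(A)|<c$. Factoring $p_r$ shows that one of its roots lies within

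$$(|p_r(A)|/c)^{1/r}\le CT^{-1/(2L)}$$

of $A$. For smaller $T$, the list $\{0\}$ satisfies the bound after enlarging $C$. ∎
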